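\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\hh}{\hat{h}}
\newcommand{\hQ}{\hat{Q}}
\newcommand{\ub}{\bar{u}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Wasserstein projection in total variation]{Optimality and robustness of shape-constrained Wasserstein projection in total variation}
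\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Wasserstein projection, log-concave density, monotone density, minimax rate, oracle inequality, robust estimation}

\begin{abstract}
The Wasserstein projection estimator of Matsuda and Wong fits a shape-constrained distribution to data in a weak metric, and it has not been known how well it recovers the density. We prove finite sample guarantees in total variation. For log-concave densities on $\bR$, the $p$-Wasserstein projection attains the minimax rate $n^{-2/5}$ if $1 \le p \le 5/2$, and fails to do so if $p \ge 7/2$. For $p \le 2$ it adapts to densities with $k$ log-affine pieces at the rate $\sqrt{k/n}$, with no logarithmic factor. For $p = 1$, and for no larger $p$, these guarantees persist under arbitrary misspecification and contamination: the projection is, up to a constant factor, a best log-concave approximation in total variation. For non-increasing densities, the corresponding oracle inequality holds for every $p$. The main tool is a maximum principle along the break points of the estimator.
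\end{abstract}

\maketitle

\section{Introduction} \label{sec:intro}

This paper is about the accuracy of the density produced by a Wasserstein projection. We work on the real line, under a constraint of monotonicity or log-concavity.

Write $\mu_n$ for the empirical measure of an i.i.d.~sample $X_1, \ldots, X_n$ with law $\mu^*$. Given a model $\cF$, Matsuda and Wong \cite{MW26} studied the {\it Wasserstein projection estimator}
\begin{equation} \label{eqn:estimator}
\hat{\mu}_n \in \argmin_{\nu \in \cF} \cW_p(\nu, \mu_n).
\end{equation}
For both of our models, this is a convex problem for the quantile function and has no tuning parameter. For $p = 2$, they proved that the estimated density is piecewise constant in the monotone case and piecewise log-affine in the log-concave case, and they bounded the error in $\cW_2$. They left open the convergence of the density. They also asked when an estimator of this kind should be preferred to the maximum likelihood estimator (MLE).

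Wasserstein bounds cannot settle the first question. Adding $\frac12\epsilon^2 \sin(x/\epsilon)$ to the standard Gaussian log-density preserves concavity. It moves the distribution by order $\epsilon^3$ in $\cW_2$, but by order $\epsilon^2$ in the total variation distance $\TV$. So even a Wasserstein error of $n^{-1/2}$ is compatible with a total variation error of $n^{-1/3}$, whereas the minimax rate for log-concave densities is $n^{-2/5}$ \cite{DL01, KS16}.

We address both questions. Let $\cF_{lc}^k$ be the set of log-concave distributions whose log-density consists of at most $k$ affine pieces on its support, and put
\begin{equation} \label{eqn:oracle}
R_n(\mu^*) := \inf_{k \ge 1} \inf_{\nu \in \cF_{lc}^k} \Big\{ \TV(\mu^*, \nu) + \sqrt{k/n} \Big\}.
\end{equation}
This is at most $Cn^{-2/5}$ if $\mu^*$ has a log-concave density. Our results are the following.
\begin{itemize}
\item In the log-concave case with $p = 1$, we have $\bE[\TV(\hat{\mu}_n, \mu^*)] \le C R_n(\mu^*)$ for {\it every} distribution $\mu^*$, with no moment or shape assumption. If an adversary replaces a fraction $\epsilon$ of the sample, the bound grows by at most $C \epsilon$ (Theorem \ref{thm:W1}).
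\item If $p > 1$ and $\mu^*$ has a log-concave density, the risk is at most $C_p (R_n(\mu^*) + n^{-1/p})$ (Theorem \ref{thm:Wp}). So the estimator is minimax rate optimal for $p \le 5/2$. For $p \le 2$, which includes the estimator implemented in \cite{MW26}, its risk on $\cF_{lc}^k$ is $O(\sqrt{k/n})$.
\item In the monotone case, the analogue of the first result holds for every $p$, with a constant independent of $p$ (Theorem \ref{thm:monotone}).
\end{itemize}
Restrictions of this kind on $p$ and on the loss are necessary (Section \ref{sec:examples}). A single outlier destroys the log-concave projection for every $p > 1$, as it destroys the MLE. The minimax rate is lost for $p \ge 7/2$. For $p = 2$, it is also lost if total variation is replaced by the Hellinger distance. Thus the log-concave projection has a clear advantage over the MLE when $p = 1$, a case set aside in \cite{MW26} because minimizers need not be unique. Our bounds hold for every minimizer.

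The proofs are deterministic apart from standard bounds on empirical processes. The difficulty is that the first-order conditions of the log-concave projection do not decouple at its break points, so the error on one piece is not controlled by the data on that piece. We show that the coupling has a sign: whenever a suitably weighted error is large compared with the noise, it must {\it increase} across the piece (Lemma \ref{lem:one.piece}). This gives a maximum principle, and hence a uniform bound. It also bounds the $L^1$ error on each piece by an increment, and the increments telescope.

Minimum Wasserstein estimators have mostly been studied in parametric models \cite{BBR06, BJGR19}; robustness in location-scale families was considered in \cite{BR06}. The log-concave MLE is minimax rate optimal \cite{KS16}, and Kim, Guntuboyina and Samworth \cite{KGS18} showed that it adapts to $\cF_{lc}^k$ up to a logarithmic factor. Its behavior under misspecification depends on moments \cite{BS21}. Our route to total variation, through a uniform bound and a count of sign changes, has precedents in \cite{B89, KGS18}. The uniform bound is an analogue of Marshall's inequality \cite{M70, DRW07}, which fails as a deterministic statement for the log-concave MLE whatever the constant \cite{DR09}. Robust estimators of shape-constrained densities are already known. The TV-estimators of Baraud, Halconruy and Maillard \cite{BHM22}, defined by a family of pairwise tests, satisfy oracle inequalities of the same form as ours with explicit constants. There are also fast piecewise polynomial estimators \cite{CDSS14, ADLS17}, whose output can be made log-concave by dynamic programming \cite{DKS16}. These procedures are built around the total variation loss. What is new here is that the convex problem \eqref{eqn:estimator}, whose criterion does not involve the density, achieves such guarantees by itself.

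Section \ref{sec:prelim} fixes notation and reduces total variation bounds to an inequality on a single piece. Sections \ref{sec:monotone} and \ref{sec:log.concave} treat the two models. Section \ref{sec:examples} contains the negative results, and Section \ref{sec:discussion} lists what remains open.

\section{Wasserstein projection and total variation} \label{sec:prelim}

\subsection{The estimator and its first-order condition}
We write $F_\mu$ and $Q_\mu$ for the distribution function and the left-continuous quantile function of $\mu$. The latter is extended to $0$ and $1$ by limits. Recall that $\cW_p(\mu, \nu) = \|Q_\mu - Q_\nu\|_p$. Throughout, $1 \le p < \infty$, and $C, c$ are positive constants that depend at most on $p$ unless otherwise stated. We use the following descriptions from \cite[Sections 3 and 4]{MW26}.
\begin{itemize}
\item The monotone model $\cF_m$ corresponds to the convex non-decreasing $Q \in L^p$ with $Q(0) = 0$. Its absolutely continuous elements have non-increasing densities on $\bR_+ = [0,\infty)$.
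\item The log-concave model $\cF_{lc}$ corresponds to the constants and to the $Q$ with $Q' = 1/h$, where $h$ is positive and concave on $(0, 1)$. In the latter case the density $f$ satisfies $h = f \circ Q$ and $(\log f)' \circ Q = h'$. We write $\mathring{\cF}_{lc}$ for the set of absolutely continuous elements.
\end{itemize}
Both sets of quantile functions are convex cones in $L^p$. A minimizer in \eqref{eqn:estimator} exists by Helly's theorem and Fatou's lemma, and it is unique if $p > 1$. For $p = 1$ we let $\hat{\mu}_n$ be any minimizer, chosen measurably when expectations are taken.

Let $\hQ$, $\hat{F}$ and $\hat{f}$ be the quantile function, distribution function and density of $\hat{\mu}_n$, and put
\[
Y := Q_{\mu_n}, \qquad r := Y - \hQ, \qquad J(t) := |t|^{p-1} \sgn t, \qquad \sigma := J(r).
\]
If $r \ne 0$ a.e., we may differentiate the criterion along segments, even for $p = 1$. This gives
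\begin{equation} \label{eqn:FOC}
\int_0^1 \sigma \, (Q - \hQ) \dd u \le 0 \quad \text{for all $Q$ in the cone}.
\end{equation}
Equivalently, $\int \sigma \hQ = 0$ and $\int \sigma Q \le 0$ for all such $Q$.

\subsection{From single pieces to total variation}
Let $D_k(\mu, \nu)$ be the supremum of $|\mu(A) - \nu(A)|$ over unions $A$ of at most $k$ intervals. Then $\|F_\mu - F_\nu\|_\infty \le D_k \le \TV$ and $D_{mk} \le m D_k$. These sets form a Vapnik--Chervonenkis class of dimension $2k$. Hence \cite[Chapters 3 and 4]{DL01}, for every $\mu^*$,
\begin{equation} \label{eqn:VC}
\bE[D_k(\mu_n, \mu^*)] \le C \sqrt{k/n}.
\end{equation}

We compare $\hat{\mu}_n$ with a distribution $\nu$ having density $f$ and distribution function $F$. The errors of the data and of the estimator are described by
\[
\alpha(u) := F(Y(u)) - u, \qquad \delta(u) := u - F(\hQ(u)), \qquad u \in [0, 1].
\]
For a function $g$ on $I = [a, b]$, write $[g]_I := g(b) - g(a)$ and $\osc_I g := \sup_I g - \inf_I g$.

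\begin{lemma} \label{lem:alpha}
We have $|\alpha| \le \|F_{\mu_n} - F\|_\infty$. If $I_1, \ldots, I_k$ are intervals with disjoint interiors, then $\sum_i \osc_{I_i} \alpha \le 2 D_k(\mu_n, \nu)$.
\end{lemma}
\begin{proof}
The first claim follows from $F_{\mu_n}(Y(u)-) \le u \le F_{\mu_n}(Y(u))$. Take $u_i \le v_i$ in $I_i$, for $i$ in any subset of the indices. The union of the open intervals $(Y(u_i), Y(v_i))$ has $\mu_n$-mass at most $\sum (v_i - u_i)$, and the union of the closed intervals has at least this mass. Both unions have $\nu$-mass $\sum (v_i - u_i) + \sum (\alpha(v_i) - \alpha(u_i))$. So the last sum is at most $D_k(\mu_n, \nu)$ in absolute value. Apply this separately to positive and negative increments.
\end{proof}

\begin{lemma}[Telescoping] \label{lem:telescope}
Suppose that $\hat{\mu}_n$ has a density and that $\hQ$ is continuous on $[0,1]$. Let $I_1, \ldots, I_m$ be consecutive closed intervals with union $B$. Assume that $\{f > \hat{f}\}$ meets each $\hQ(I_j)$ in an interval, up to a null set, and that
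\begin{equation} \label{eqn:piece}
\sup_{I_j} |\alpha + \delta| \le C_0 [\delta]_{I_j} + C_1 \osc_{I_j} \alpha + \rho_j,
\end{equation}
where $C_0, C_1 \ge 1$ and $\rho_j \ge 0$. Let $f_k$ be a density such that $\bR$ splits into at most $5k$ intervals, on each of which $\hat{f} \ge f_k$ a.e.~or $\hat{f} \le f_k$ a.e. Then, with $C$ depending only on $C_0$ and $C_1$,
\[
\int_{\hQ(B)} |\hat{f} - f| \le C \Big( |[\delta]_B| + D_k(\mu_n, \nu) + \|f - f_k\|_1 + \sum_j \rho_j \Big).
\]
\end{lemma}
\begin{proof}
Since $\delta = (\hat{F} - F) \circ \hQ$, the variation of $\delta$ on an interval $G$ is $V(G) := \int_{\hQ(G)} |\hat{f} - f|$. Merge the $I_j$ into at most $10k$ consecutive intervals $G$, so that either $G$ is a single $I_j$ or $\hat{f} - f_k$ does not change sign on $\hQ(G)$. Put
\[
t(G) := \int_{\hQ(G)} |f - f_k|, \qquad E(G) := \osc_G \alpha + t(G) + \sum_{I_j \subset G} \rho_j.
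\]
We claim that $V(G) \le 6 C_0 [\delta]_G + C E(G)$. Summing over $G$ and using Lemma \ref{lem:alpha} then completes the proof.

{\it Case 1: $G = I_j$.} Here $\delta$ has at most three intervals of monotonicity. So $V(G) \le 6 \sup_G |\alpha + \delta| + 3 \osc_G \alpha$, and \eqref{eqn:piece} applies.

{\it Case 2: $\hat{f} \ge f_k$ on $\hQ(G)$.} Then $0 \le V(G) \le [\delta]_G + 2t(G)$, and we multiply the right side by $6C_0$.

{\it Case 3: $\hat{f} \le f_k$ on $\hQ(G)$.} Then $[\delta]_{I_j} \le t(G)$ for each $I_j \subset G$. By \eqref{eqn:piece}, $\sup_G |\alpha + \delta| \le C E(G)$. So both $|[\delta]_G|$ and $V(G) \le -[\delta]_G + 2t(G)$ are at most $CE(G)$.
\end{proof}

The bound does not involve $m$, so we shall never need to count the break points of the estimator.

\section{Monotone density estimation} \label{sec:monotone}

In this section $\cF = \cF_m$ and the data are positive. We redefine $Y(0) := 0$, which does not affect Lemma \ref{lem:alpha}. The first lemma extends the structure theorem of \cite{MW26} to all $p$, using the same auxiliary function, and records the sign of the residual at the break points.

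\begin{lemma} \label{lem:monotone.structure}
The function $\hQ$ is strictly increasing and has finitely many maximal affine pieces. On each piece $[a, b]$ we have $r(a) \le 0$, $r(b) \le 0$ and $\int_a^b \sigma \ge 0$.
\end{lemma}
\begin{proof}
The function $\hQ$ is strictly increasing where it is positive, and $Y$ is a positive step function. So, apart from finitely many points, $(0, 1)$ consists of finitely many intervals on which $r$ has a constant strict sign. By \eqref{eqn:FOC},
\[
\Phi(t) := \int_0^1 \sigma(u) (u - t)_+ \dd u \le 0.
\]
Since $\Phi'' = \sigma$, the function $\Phi$ has finitely many zeros. Write $\hQ(u) = \int (u - t)_+ \, m(\mathrm{d}t)$ with a measure $m$ on $[0, 1)$. Then $\int \Phi \dd m = \int \sigma \hQ = 0$, so $m$ is supported on these zeros.

At a zero $t \in (0, 1]$ we have $\Phi'(t) = 0$. As $\Phi \le 0$, the residual is negative just to the left of $t$, and so $r(t) \le 0$ by left-continuity. In particular $\hQ(t) > 0$. Therefore the smallest point of $\operatorname{supp} m \cup \{1\}$ is $0$. This shows that $\hQ$ is strictly increasing, $\Phi(0) = 0$ and $\Phi'(0) \le 0$. Finally, $r(0) = 0$ and $\int_a^b \sigma = \Phi'(b) - \Phi'(a) \ge 0$.
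\end{proof}

\begin{lemma} \label{lem:monotone.piece}
If $\nu$ has a non-increasing density on $\bR_+$, then $\sup_I |\alpha + \delta| \le 22 \osc_I \alpha$ on each piece $I = [a,b]$.
\end{lemma}
\begin{proof}
Let $\omega := \osc_I \alpha$. It is positive because $\alpha$ has slope $-1$ between the jumps of $Y$. Let $\lambda$ be the slope of $\hQ$ on $I$ and put $z := r/\lambda$, so that $\int_I J(z) \ge 0$.

{\it Case 1: $\omega \ge |I|/10$.} Let $u_*$ be the midpoint of $I$. We have $Y(b) \ge \hQ(u_*)$, since otherwise $z(u) \le u_* - u - \epsilon$ for some $\epsilon > 0$ and $\int_I J(z) < 0$. Thus $Y(b) \ge (Y(a) + \hQ(b))/2$. On $I$, both $Y$ and $\hQ$ take values in $[Y(a), \hQ(b)]$. By concavity of $F$,
\[
|\alpha + \delta| \le F(\hQ(b)) - F(Y(a)) \le 2 \big( F(Y(b)) - F(Y(a)) \big) \le 2(|I| + \omega) \le 22 \omega.
\]

{\it Case 2: $\omega < |I|/10$.} The function $\delta$ is convex on $I$, and $\alpha + \delta \le 0$ at both ends. Hence $\alpha(u) + \delta(v) \le \omega$ for all $u, v \in I$. Put $v(u) := u + z(u)$. Since $Y(u) \le \hQ(b)$, we have $v(u) \le b$. If also $v(u) \ge a$, then $Y(u) = \hQ(v(u))$ and so
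\[
z(u) = \alpha(u) + \delta(v(u)).
\]
It follows that $z \le \omega$ on $I$. As $\int_I J(z) \ge 0$, some $u$ in the middle three fifths of $I$ has $z(u) \ge -\omega$. Then $v(u)$ lies in $I$, at distance at least $|I|/10$ from the ends. The non-negative concave function $\omega - \alpha(u) - \delta(\cdot)$ is at most $2\omega$ at $v(u)$, hence at most $20\omega$ on $I$. Thus $-20 \omega \le \alpha + \delta \le \omega$.
\end{proof}

Let $\cF_m^k$ be the set of distributions with a non-increasing density on $\bR_+$ that takes at most $k$ positive values.

\begin{theorem} \label{thm:monotone}
There is a universal constant $C$ such that, for all $p \ge 1$, all positive data and all $\nu \in \cF_m^k$, we have $\TV(\hat{\mu}_n, \nu) \le C D_k(\mu_n, \nu)$. Consequently, for every distribution $\mu^*$ on $(0, \infty)$,
\[
\bE[\TV(\hat{\mu}_n, \mu^*)] \le C \inf_{k \ge 1} \inf_{\nu \in \cF_m^k} \Big\{ \TV(\mu^*, \nu) + \sqrt{k/n} \Big\}.
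\]
\end{theorem}
\begin{proof}
Lemma \ref{lem:monotone.piece} gives $[\delta]_I \ge -45 \osc_I \alpha$. So \eqref{eqn:piece} holds with $C_0 = 1$, $C_1 = 67$ and $\rho_j = 0$. Apply Lemma \ref{lem:telescope} with $B = [0, 1]$ and $f_k = f$. We have $\delta(0) = 0$, and the mass of $\nu$ outside $\hQ(B)$ is $\delta(1) \le -\alpha(1) \le D_k(\mu_n, \nu)$. This proves the first claim. The second follows from $D_k(\mu_n, \nu) \le D_k(\mu_n, \mu^*) + \TV(\mu^*, \nu)$ and \eqref{eqn:VC}.
\end{proof}

A non-increasing density bounded by $M$ and supported on $[0, T]$ is within $(1 + MT)^{1/k} - 1$ of $\cF_m^k$ in total variation, by Birg\'{e}'s geometric histogram \cite{B87b}. The risk over such densities is therefore at most $C (\log(1 + MT)/n)^{1/3}$, which is the minimax rate \cite{B87a}.

\section{Log-concave density estimation} \label{sec:log.concave}

We now take $\cF = \cF_{lc}$. Recall the quantity $R_n$ from \eqref{eqn:oracle}.

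\begin{theorem} \label{thm:W1}
Let $p = 1$. There is a universal constant $C$ such that, for all data and every minimizer $\hat{\mu}_n$,
\begin{align}
\|\hat{F} - F_\nu\|_\infty &\le C \|F_{\mu_n} - F_\nu\|_\infty && \text{for all } \nu \in \mathring{\cF}_{lc}, \label{eqn:Marshall} \\
\TV(\hat{\mu}_n, \nu) &\le C D_k(\mu_n, \nu) && \text{for all } k \ge 1 \text{ and } \nu \in \cF_{lc}^k. \label{eqn:W1.TV}
\end{align}
Consequently, if the data are obtained from an i.i.d.~sample of an arbitrary distribution $\mu^*$ by changing at most $\epsilon n$ points in any way, then
\begin{equation} \label{eqn:W1.risk}
\bE[\TV(\hat{\mu}_n, \mu^*)] \le C (R_n(\mu^*) + \epsilon) \le C' \Big( \inf_{\nu \in \mathring{\cF}_{lc}} \TV(\mu^*, \nu) + n^{-2/5} + \epsilon \Big),
\end{equation}
where $C'$ is also universal.
\end{theorem}

\begin{theorem} \label{thm:Wp}
Let $p > 1$. There is a constant $C_p$ such that, for all $\mu^* \in \mathring{\cF}_{lc}$ and all $n$,
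\[
\bE[\TV(\hat{\mu}_n, \mu^*)] \le C_p \big( R_n(\mu^*) + n^{-1/p} \big).
\]
In particular, the risk is $O(n^{-2/5})$ uniformly on $\mathring{\cF}_{lc}$ if $p \le 5/2$, and $O(\sqrt{k/n})$ uniformly on $\cF_{lc}^k$ if $p \le 2$.
\end{theorem}

Put $\ub := \min\{u, 1 - u\}$. If $h$ is positive and concave on $(0, 1)$, then $h(u)/u$ is non-increasing and $h(u)/(1 - u)$ is non-decreasing. We use this repeatedly, together with its consequences
\begin{equation} \label{eqn:concave}
h(u) \ge \ub \sup h, \qquad |h'(u)| \le \frac{h(u)}{\ub}, \qquad \Big| \frac{h(v)}{h(u)} - 1 \Big| \le \frac{|v - u|}{\ub}.
\end{equation}
We begin with an approximation result of a known type (compare \cite{BHM22, DKS16}).

\begin{lemma} \label{lem:approx}
Every $\nu \in \mathring{\cF}_{lc}$ is within $Ck^{-2}$ of $\cF_{lc}^k$ in total variation. Hence $R_n(\mu^*) \le \inf_{\nu \in \mathring{\cF}_{lc}} \TV(\mu^*, \nu) + Cn^{-2/5}$.
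\end{lemma}
\begin{proof}
Let $k \ge 2$. For $j \ge 1$ with $2^j \le k^2$, put $k_j := \lceil k 2^{-j/3} \rceil$. In each half of $(0,1)$, consider the interval where $2^{-j-1} \le \ub \le 2^{-j}$. There $h = 1/Q_\nu'$ is comparable to a constant $h_j$, and $|h'| \le C 2^j h_j$. Cut this interval into at most $2k_j$ parts of length at most $2^{-j}/k_j$, inside each of which $h'$ varies by at most $C 2^j h_j/k_j$. The image of a part under $Q_\nu$ has length at most $C 2^{-j}/(k_j h_j)$, so linear interpolation of $\log f$ on it has error at most $C k_j^{-2}$. Set the density to zero in the remaining tails. The result is log-concave with at most $Ck$ pieces, and its $L^1$ error is at most $C\sum_j 2^{-j} k_j^{-2} + Ck^{-2} \le Ck^{-2}$. Normalize it and rescale $k$. For the last claim take $k = \lceil n^{1/5} \rceil$.
\end{proof}

\subsection{Structure of the projection}
Until the proofs of the theorems, we assume that no atom of $\mu_n$ has mass greater than $1/2$. Put $\psi(u) := \int_0^u \sigma$. For $p = 2$, the piecewise affine structure in the next lemma is due to \cite{MW26}.

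\begin{lemma} \label{lem:structure}
The estimator has a density, and $\hh := 1/\hQ'$ is positive on $[0, 1]$ with finitely many maximal affine pieces. We call their endpoints, including $0$ and $1$, knots. Moreover:
\begin{itemize}
\item[(i)] $r(0) > 0 > r(1)$, $\psi(1) = 0$, and $\psi \ge 0$ at every knot.
\item[(ii)] If $I$ is a piece, $\eta \in C^1(I)$ and $\hh^2 \eta'$ is convex, then $\int_I \sigma \eta \le [\psi \eta]_I$.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose $\hQ \equiv y$. Let $t$ be the midpoint of $T := [F_{\mu_n}(y-), F_{\mu_n}(y)]$. The derivative of $\int |y + \epsilon(u - t) - Y|^p \dd u$ at $\epsilon = 0^+$ is $-p\int |Y - y|^{p-1} |u - t| < 0$ if $p > 1$. If $p = 1$, it is $2 \int_T |u - t| - \int_0^1 |u - t| \le 1/8 - 1/4$. So $\hQ$ is not constant. It is therefore strictly increasing, and \eqref{eqn:FOC} applies. Translations give $\psi(1) = 0$.

Suppose $\hQ(1) \le Y(1)$. Then $\sigma > 0$ on $(t, 1)$, where $t = 1 - 1/n$. On $[t, 1)$, replace $\hh$ by $\hh(t)(1 - u)/(1 - t)$, keeping $\hQ$ fixed on $(0, t]$. This preserves concavity and gives $Q \ge \hQ$ with $Q(1) = \infty$, contradicting \eqref{eqn:FOC}. Thus $\hQ(1) > Y(1)$, and $\sigma$ is negative and bounded away from zero on some interval $[t, 1)$. Replacing $\hh$ there by its right tangent at $t$ gives $Q \le \hQ$, and \eqref{eqn:FOC} forces $Q = \hQ$. So near $1$, the function $\hh$ is affine and $\psi(u)/\ub$ is bounded below by a positive number. The left end is symmetric.

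By Fubini's theorem, \eqref{eqn:FOC} says that $\int \psi \, (1/h - 1/\hh) \ge 0$ for all positive concave $h$. Taking $h = \hh + \epsilon$ and using monotone convergence, we get $\int \psi_+/\hh^2 \le \int \psi_-/\hh^2 < \infty$. The behavior at the ends now forces $\hh(0), \hh(1) > 0$. Hence $\int \psi \varphi/\hh^2 \le 0$ for every bounded $\varphi$ such that $\hh + \epsilon \varphi$ is concave for small $\epsilon > 0$. Define
\[
H(t) := \int_0^t (t - u) \frac{\psi(u)}{\hh(u)^2} \dd u.
\]
The choice $\varphi = -(t - \cdot)_+$ gives $H \ge 0$. Affine $\varphi$ give $H(1) = H'(1) = 0$. The choices $\varphi = \pm \hh$ give $\int H \dd \hh' = 0$, so the measure $\hh''$ is supported on the zeros of $H$. Since $\sigma$ has a constant strict sign on each of finitely many intervals, $H'' = \psi/\hh^2$ has finitely many zeros. By Rolle's theorem, so does $H$.

At a knot we have $H = H' = 0$ and $H'' \ge 0$, which completes (i). For (ii), write $\int_I \sigma \eta = [\psi \eta]_I - \int_I H'' \hh^2 \eta'$. The last integral is non-negative, as is seen by integrating by parts twice after smoothing the convex function $\hh^2\eta'$.
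\end{proof}

For a piece $I = [a, b]$, let $\cK$ be the cone of continuous $\eta$ on $I$ for which $\hh^2 \eta'$ is convex on $(a, b)$. Let $\cN := \cK \cap (-\cK)$, a three-dimensional space containing $1$, $\hQ$ and $1/\hh$. We call $\eta \in \cK \cap C^1(I)$ {\it admissible} if $\eta(a) \ge 0 \ge \eta(b)$. By Lemma \ref{lem:structure},
\begin{equation} \label{eqn:balance}
\int_I \sigma \eta \dd u \le 0 \quad \text{for all admissible } \eta.
\end{equation}
If $p = 1$, then $0 \le \psi \le \ub$ at the knots. Lemma \ref{lem:structure}(ii) with $\eta = \pm 1/\hh$ and \eqref{eqn:concave} then give
\begin{equation} \label{eqn:balance.one}
\Big| \int_I \sigma \, \frac{\hh'}{\hh} \dd u \Big| \le 1 \qquad (p = 1).
\end{equation}
The cone $\cK$ also contains the estimation errors. Indeed, if $Q' = 1/h$ with $h$ positive and concave on $I$, then $\hh^2 (Q - \hQ)' = \hh^2/h - \hh$. This is convex, because $x^2/y$ is jointly convex and is decreasing in $y > 0$. So $Q - \hQ \in \cK$.

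\subsection{The error increases across each piece}
For a piece $I$, put $L := |[\log \hh]_I|$. If $L \le 1$, the only {\it cell} of $I$ is $I$ itself. Otherwise, the cells are the subintervals over which $\log \hh$ changes by exactly $1$. The next lemma is the key step. It is essential that its constants do not depend on $|I|$ or $L$.

\begin{lemma} \label{lem:one.piece}
There are constants $c_* \in (0, 1)$ and $s$, depending only on $p$, with $s = 1$ if $p = 1$ and $1/p < s < 1$ if $p > 1$, for which the following holds. Let $I$ be a piece, $d \in \cK$, $g := \hh^s d$ and $S := \sup_I |g|$. Assume:
\begin{itemize}
\item if $p > 1$, the average of $|\hh^s (r - d)|^p$ over each cell is at most $(c_* S)^p$;
\item if $p = 1$, the set $\{|g| > c_* S,\ \sigma \ne \sgn g\}$ occupies a fraction at most $c_*$ of $I$, for each of the measures $\mathrm{d}u$ and $\mathrm{d}u/\hh$.
\end{itemize}
Then $[g]_I \ge c_* S$.
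\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples, with constants $c_j \downarrow 0$ and exponents $s_j = 1$ (if $p = 1$) or $s_j = 1/p + c_j$ (if $p > 1$). We use only \eqref{eqn:balance} and \eqref{eqn:balance.one}. These and the statement are unchanged if $\hh$, or the pair $(d, r)$, is multiplied by a positive constant. They are also unchanged if we reflect $I$ and change the signs of $d$ and $r$. So we may assume that $\hh_j$ is non-increasing, equals $1$ at the left end, and
\begin{equation} \label{eqn:counter}
\sup |g_j| = 1, \qquad [g_j]_{I_j} < c_j.
\end{equation}
We pass to subsequences without comment. In particular, $L_j$ converges or tends to infinity.

\medskip
{\it Step 1: Coordinates and compactness.}
Take as variable an increasing affine function $x$ of $\hQ(u)$ that vanishes at the left end. Then $\hh = e^{-\beta x}$ for some $\beta \ge 0$, and $\mathrm{d}u$ is proportional to $e^{-\beta x} \mathrm{d}x$. If $L_j$ converges, we scale so that $x \in [0, 1]$ and $\beta_j = L_j$. Otherwise we scale so that $x \in [0, L_j]$ and $\beta = 1$; the cells are then the unit intervals. For the rest of the proof, primes refer to $x$.

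The condition $d \in \cK$ becomes $d''' - \beta d'' \ge 0$ in distributions. Equivalently, $\gamma := e^{-\beta x} d''$ is non-decreasing. Thus $d'$ is first strictly decreasing, then constant, then strictly increasing, where any stage may be absent. The mean value theorem gives:
\begin{itemize}
\item[(a)] $d$ is non-decreasing or has at most three zeros;
\item[(b)] if $d \ge 0$ at the left end and $d \le 0$ at the right end, then $d(x)(z - x) \ge 0$ for all $x$, for some $z$ in the interval.
\end{itemize}

Suppose $|d| \le 1$ on a unit interval. On each subinterval of length $t$, the derivative $d'$ takes a value in $[-2/t, 2/t]$. As $\hh d'$ is a convex function of $u$, it follows that $d' \ge -C$ on the whole interval, and that $d'$ and $d''$ are bounded on compact subsets of its interior. These bounds are uniform for bounded $\beta$.

So a locally bounded sequence $d_j \in \cK$ has a subsequence converging locally uniformly in the interior. The limit $d$, extended by continuity to finite endpoints, lies in $\cK$. The bound $d_j' \ge -C$ gives:
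\begin{itemize}
\item[(c)] $\limsup d_j \le d$ at a left endpoint and $\liminf d_j \ge d$ at a right endpoint. If $d \equiv 0$ and $d_j \to 0$ at an endpoint, the convergence is uniform near that endpoint.
\end{itemize}
Finally, the hypothesis on $r_j$ implies that $\sigma_j \to J(d)$ in $L^1$ of each bounded interval $[0, T]$. When $p = 1$, this requires $d \ne 0$ a.e.

\medskip
{\it Step 2: The case $L_j \to \beta < \infty$.}
Let $d$ be the limit and $g := e^{-\beta x/p} d$. By (c) and \eqref{eqn:counter}, we have $g(1) \le g(0)$ and $d \not\equiv 0$. So either $d(0) \ge 0 \ge d(1)$, or $d(0)$ and $d(1)$ have the same strict sign. In both cases $d$ has finitely many zeros, by (a). Write $\langle \varphi, \eta \rangle := \int_0^1 \varphi \eta e^{-\beta x} \dd x$. An element of $\cN$ with prescribed values at $0$, $1/2$ and $1$ depends continuously on $\beta$. So \eqref{eqn:balance} gives
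\[
\langle J(d), \eta \rangle \le 0 \quad \text{for all admissible } \eta \in \cN.
\]
If $d(0) \ge 0 \ge d(1)$, then (b) and $\eta = z - x$ give a contradiction. Hence $d(0)$ and $d(1)$ have a common sign $\varsigma \in \{-1, 1\}$.

We first replace $d$ by an element of $\cN$. Let $\eta_0 \in \cN$ vanish at both ends and be positive inside. Both $\pm\eta_0$ are admissible, so $\langle J(d), \eta_0 \rangle = 0$. By the intermediate value theorem there is $q \in \cN$, with the same end values as $d$, such that $\langle J(q), \eta_0 \rangle = 0$. By (b) applied to $d - q$, we have $(J(d) - J(q))(z - x) \ge 0$ a.e.~for some $z$. We may take $z \in (0, 1)$, since otherwise orthogonality to $\eta_0$ gives $J(d) = J(q)$ a.e. If $\eta \in \cN$ is admissible, then $\eta - \eta(z)\eta_0/\eta_0(z)$ is admissible, is convex or concave, and vanishes at $z$. It is therefore non-negative before $z$ and non-positive after $z$. Consequently
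\begin{equation} \label{eqn:q}
\langle J(q), \eta \rangle \le \langle J(d), \eta \rangle \le 0 \quad \text{for all admissible } \eta \in \cN.
\end{equation}

The function $w := \varsigma q$ is positive at the ends and negative somewhere. So $w'' > 0$, and the constant $w'' - \beta w'$ is positive, as we see at the minimum of $w$. The space $\cN$ is closed under differentiation, so it contains
\[
\zeta := w' - \beta w/p = e^{\beta x/p} (e^{-\beta x/p} w)'.
\]
We have $\zeta' = (1 - 1/p) w'' + (w'' - \beta w')/p > 0$, and $\zeta$ vanishes at the interior minimum of $e^{-\beta x/p} w$. Thus $\zeta(0) < 0 < \zeta(1)$, and $tq - \zeta$ is admissible for small $t > 0$. But $p J(w) \zeta e^{-\beta x}$ is the derivative of $e^{-\beta x} |w|^p$. Therefore
\[
\langle J(q), tq - \zeta \rangle = t \langle J(q), q \rangle + \frac{\varsigma}{p} \big( |g(0)|^p - |g(1)|^p \big) > 0,
\]
where we used $g(0) \ge g(1)$. This contradicts \eqref{eqn:q}.

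\medskip
{\it Step 3: The left end when $L_j \to \infty$.}
Let $d$ be the limit on $[0, \infty)$, so that $|d| \le e^{x/p}$. We claim:
\begin{equation} \label{eqn:left}
\text{if $d_+(x) = o(e^x)$ as $x \to \infty$, then $d(0) < 0$ or $d \equiv 0$.}
\end{equation}
The growth condition forces $\gamma \le 0$, so $d$ is concave. Suppose $d(0) \ge 0$ and $d \not\equiv 0$. By concavity and (a), there is $z \in [0, \infty]$ with $d > 0$ on $(0, z)$ and $d < 0$ on $(z, \infty)$. In \eqref{eqn:balance}, take $\eta_j = z - x$ if $z < \infty$. If $z = \infty$, take
\[
\eta_j = x - L_j (e^x - 1)/(e^{L_j} - 1),
\]
which lies between $0$ and $x$ and tends to $x$. We have $\int_x^{x+1} |\sigma_j| \le C e^{s_j(p-1)x}$, and $s_j(p - 1) \to 1 - 1/p < 1$. So $\int \sigma_j \eta_j e^{-x} \dd x$ converges to the integral of the limit, which is positive. This contradiction proves \eqref{eqn:left}.

\medskip
{\it Step 4: The case $L_j \to \infty$ and $p > 1$.}
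Let $x_j \to \infty$, with either $x_j = L_j$ or $L_j - x_j \to \infty$. By Step 1, the functions $e^{-s_j x_j} d_j(x_j + y)$ converge to some $d^* \in \cK$ on $(-\infty, 0]$ or $\bR$ respectively, with $|d^*| \le e^{y/p}$. The residuals, shifted and scaled in the same way, converge to $d^*$ locally in $L^p$.

Let $\chi(y) := e^y$ for $y \le 0$ and $\chi(y) := 1 + y$ for $y \ge 0$. The function $e^{-x_j} - \chi(x - x_j)$ is admissible and is bounded in absolute value by $\chi(x-x_j)$. Since $0 < 1 - 1/p < 1$, the functions $e^{s_j(p-1)y} \chi(y) e^{-y}$ decay exponentially in both directions, uniformly for large $j$. So \eqref{eqn:balance} gives $\int J(d^*) \chi e^{-y} \dd y \ge 0$. In particular, $d^* \le 0$ implies $d^* \equiv 0$.

If $L_j - x_j \to \infty$, then $d^*$ is concave by the growth bound, and it vanishes at $-\infty$. So $d^* \le 0$, hence $d^* \equiv 0$ and $g_j(x_j) \to 0$.

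Now take $x_j = L_j$. By (c), \eqref{eqn:counter} and \eqref{eqn:left}, we have $d^*(0) \le d(0) \le 0$. If $d^*$ were positive somewhere, its derivative would be positive at some $y_1$ and negative at a later point. By Step 1, the derivative would then be at least $(d^*)'(y_1)$ on $(-\infty, y_1]$, contradicting $d^*(-\infty) = 0$. Hence $d^* \le 0$, and so $d^* \equiv 0$. Then $d(0) = 0$, and $d \equiv 0$ by \eqref{eqn:left}. By (c) and \eqref{eqn:counter}, $g_j \to 0$ uniformly within any bounded distance of the two ends. Together with the previous paragraph, this contradicts $\sup |g_j| = 1$.

\medskip
{\it Step 5: The case $L_j \to \infty$ and $p = 1$.}
Here $g_j = e^{-x} d_j$, so $g_j'' + 2g_j' + g_j = \gamma_j$. The non-decreasing function
\[
m_j(x) := \int_0^\infty y e^{-y} \gamma_j(\max\{x - y, 1\}) \dd y
\]
solves the same equation for $x \ge 1$. By Step 1, $g_j(1)$, $g_j'(1)$ and $\gamma_j(1)$ are bounded. Hence
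\begin{equation} \label{eqn:almost.monotone}
|g_j(x) - m_j(x)| \le C x e^{-x}, \qquad 1 \le x \le L_j.
\end{equation}
Suppose $m_j(L_j/3) \ge t > 0$ along a subsequence. Then $\sigma_j = 1$ on $[L_j/3, L_j]$ outside a set of length $c_j L_j$. This is impossible, because $|\int_0^{L_j} \sigma_j \dd x| \le 1$ by \eqref{eqn:balance.one}. So $\limsup m_j(L_j/3) \le 0$, and in the same way $\liminf m_j(2L_j/3) \ge 0$.

The first inequality gives $d(x) \le Cx$ for $x \ge 1$, so \eqref{eqn:left} applies. The second gives $\liminf g_j(L_j) \ge 0$. By (c) and \eqref{eqn:counter}, we obtain $d(0) \ge 0$. Thus $d \equiv 0$, both $g_j(0)$ and $g_j(L_j)$ tend to zero, and $g_j \to 0$ uniformly on $[0, x_0]$ for each fixed $x_0 \ge 1$. By \eqref{eqn:almost.monotone} and the monotonicity of $m_j$, we get $\limsup_j \sup |g_j| \le 2C x_0 e^{-x_0}$. For large $x_0$, this contradicts \eqref{eqn:counter}.
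\end{proof}

\subsection{A maximum principle}
Fix $\nu \in \mathring{\cF}_{lc}$ and let $h := 1/Q_\nu'$. By rescaling the data, $\hat{\mu}_n$ and $\nu$ together, we may assume that $\max \hh = 1$. Then $\ub \le \hh(u) \le 1$. Put $\ell := 1$ if $p = 1$. If $p > 1$, put $\ell := \log n$ and assume $n \ge 3$.

We need three scales near the ends of $[0,1]$, namely $0 < \tau \le u_1$ and $u_0 = K u_1 \le 1/4$, where $K \ge 3$. For some $\theta \le 1/4$, assume that
\begin{equation} \label{eqn:assumption}
\begin{split}
&|\alpha(u)| \le \tau/2 \ \text{ if } \ub \le u_1, \qquad |\alpha(u)| + \tau \le \theta \ub \ \text{ if } \ub \ge u_1, \\
&\text{and, when } p > 1, \quad n^{-2} \le F(X_i) \le 1 - n^{-2} \ \text{ for all } i.
\end{split}
\end{equation}
With $s$ as in Lemma \ref{lem:one.piece}, define
\[
Q_\tau(u) := Q_\nu(\tau + (1 - 2\tau) u), \qquad Z := \ell u_0^s + \sup_{\ub \ge u_1} \ub^{s-1} (|\alpha(u)| + \tau).
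\]

\begin{proposition} \label{prop:uniform}
There are $\theta_0 \in (0, 1/4]$ and $K_0 \ge 3$, depending only on $p$, with the following property. If \eqref{eqn:assumption} holds with $\theta = \theta_0$ and $K \ge K_0 \ell^p$, then $\hh^s |Q_\tau - \hQ| \le CZ$ on $[u_0, 1 - u_0]$.
\end{proposition}
\begin{proof}
Let $[a, b]$ be the union of the pieces that meet $(u_0, 1 - u_0)$. Put
\[
d := Q_\tau - \hQ, \qquad \xi := Y - Q_\tau = r - d, \qquad g := \hh^s d, \qquad A := \sup_{[a, b]} |g| < \infty.
\]
On each piece, $d \in \cK$. We write the estimates for $u \ge 1/2$, as the other half is symmetric. The constants $C$ below do not depend on $\theta$ or $K_0$.

\medskip
{\it Step 1: The noise.}
Let $u \in [1/2, b]$ with $\ub \ge u_1$. Over $[u - \ub/2, u] \subset [a, b]$, the function $Q_\tau$ increases by at least $c \ub/h(u)$ and $\hQ$ increases by at most $\ub/\hh(u)$, by \eqref{eqn:concave}. On this interval $|d| \le 2A \hh(u)^{-s}$. Since $\hh \ge \ub$ and $s \le 1$, we obtain
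\begin{equation} \label{eqn:ratio}
\ub \, \hh(u)^s/h(u) \le C (\ub^s + A).
\end{equation}
Also $Y(u) = Q_\nu(u + \alpha(u))$, so $|\xi| \le C(|\alpha| + \tau)/h$. Therefore
\begin{equation} \label{eqn:noise}
\hh^s |\xi| \le C (Z + \theta A) \quad \text{on } [a, b] \cap \{\ub \ge u_1\}.
\end{equation}
For $u \ge 1 - u_1$ we have $F(Y(u)) \ge u - \tau/2 \ge F(Q_\tau(u))$, and so $\xi(u) \ge 0$.

\medskip
{\it Step 2: The boundary values.}
If $b = 1$, then $r(b) < 0$. If $b < 1$, we claim that $r(z) < 0$ for some $z \ge b$ with $\log \frac{1 - b}{1 - z} \le 2\ell$.

For $p = 1$, this holds because $\int_b^1 \sigma = -\psi(b) \le 0$, so that $r < 0$ on at least half of $[b, 1]$. For $p > 1$, the piece starting at $b$ contains points $z < z'$ with $r(z) < 0 < r(z')$. Otherwise $\eta = \hQ(t) - \hQ$ would violate \eqref{eqn:balance} for a suitable $t$. As $r$ is decreasing on $(1 - 1/n, 1]$, we have $z \le 1 - 1/n$, and the claim follows.

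Since $Y(b) \le Y(z) < \hQ(z)$, we get
\[
r(b) \le \hQ(z) - \hQ(b) \le \frac{1 - b}{\hh(b)} \log \frac{1 - b}{1 - z}.
\]
In all cases, then, $\hh(b)^s r(b) \le 2 \ell u_0^s$. By Step 1 and symmetry,
\[
g(b) \le N \quad \text{and} \quad g(a) \ge -N, \qquad \text{where } N := C_2 \big( Z + (\theta + K_0^{-1/p}) A \big)
\]
and $C_2$ is a large constant depending only on $p$.

\medskip
{\it Step 3: Lemma \ref{lem:one.piece} applies to each piece $I \subset [a, b]$ with $S := \sup_I |g| > N$.}
For large $C_2$, the part of $I$ where $\ub \ge u_1$ is handled by \eqref{eqn:noise}. It remains to consider $E := I \cap (1 - u_1, 1]$. If $E$ is non-empty, then $I$ contains $[1 - u_0, 1 - u_1]$ in its interior.

Suppose $p > 1$, and put $t := 1 - u_0$. On $E$ we have
\[
0 \le \xi \le Q_\nu(1 - n^{-2}) - Q_\nu(t) \le 2 \ell u_0/h(t) \le C \ell (u_0^s + A) \hh(t)^{-s},
\]
by \eqref{eqn:ratio}. Let $I'$ be a cell and $u \in E \cap I'$. Then $\hh(u)/\hh(t) \le 2$, and also $\hh(u)/\hh(t) \le C|I'|/u_0$. Indeed, either $I' = I$ and $|I'| \ge u_0/2$, or $\hh(u) \le 2 |\hh'| |I'| \le 2 \hh(t) |I'|/u_0$. Because $sp \ge 1$, it follows that
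\[
\frac{1}{|I'|} \int_{E \cap I'} |\hh^s \xi|^p \le C \ell^p (u_0^s + A)^p \frac{u_1}{u_0} \le \frac{C (Z + A)^p}{K_0}.
\]
This verifies the hypothesis when $C_2$ is large.

Suppose $p = 1$, and put $t := 1 - u_1$. Let $u \in E$ satisfy $|g(u)| > c_* S$ and $\sigma(u) \ne \sgn g(u)$. Since $r \ge d$ on $E$, we must have $g(u) < 0$. As $Q_\tau$ is increasing,
\[
c_* S < -g(u) \le \hh(u) \big( \hQ(u) - \hQ(t) - d(t) \big) \le 2u_1 + S \, \hh(u)/\hh(t).
\]
For large $C_2$, this gives $\hh(u) \ge c_* \hh(t)/2$. So the set of such $u$ has Lebesgue measure at most $u_1$, and measure at most $2u_1/(c_* \hh(t))$ for $\mathrm{d}u/\hh$. On the other hand, $|I| \ge (K - 1) u_1$ and
\[
\int_I \frac{\mathrm{d}u}{\hh} \ge \int_{1 - u_0}^{t} \frac{u_1 \dd u}{\hh(t)(1 - u)} = \frac{u_1 \log K}{\hh(t)}.
\]
This verifies the hypothesis when $K_0$ is large.

\medskip
{\it Step 4: Conclusion.}
If $g > N$ at a knot in $[a, b]$, then by Step 3 it increases across every subsequent piece, contradicting $g(b) \le N$. Similarly, $g \ge -N$ at these knots. So every piece with $S > N$ has $c_* S \le [g]_I \le 2N$, and hence $A \le 2N/c_*$. If $\theta$ is small and $K_0$ is large, the multiple of $A$ in $N$ can be absorbed, and $A \le CZ$.
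\end{proof}

\subsection{Total variation bounds}
We now use Lemma \ref{lem:one.piece} a second time, with a comparison function that depends on the piece.

\begin{proposition} \label{prop:TV}
Under the assumptions of Proposition \ref{prop:uniform}, we have $\|\hat{F} - F\|_\infty \le CZ$. Moreover, for all $k \ge 1$ and $\nu_k \in \cF_{lc}^k$,
\[
\TV(\hat{\mu}_n, \nu) \le C \big( Z + D_k(\mu_n, \nu) + \TV(\nu, \nu_k) \big).
\]
\end{proposition}
\begin{proof}
Note that $\tau \le u_0 \le Z$ and $|\alpha| \le Z$. On $[u_0, 1 - u_0]$ we have $\hh |Q_\tau - \hQ| \le A := CZ$. By \eqref{eqn:concave}, it follows that $\hQ(u - 2A) \le Q_\tau(u) \le \hQ(u + 2A)$ whenever $\ub \ge u_0 + 4A$. Since distribution functions are monotone, $\|\hat{F} - F\|_\infty \le CZ$. Fix $\epsilon = CZ \ge Z$ that bounds this norm, so that $|\alpha|, |\delta| \le \epsilon$.

Let $\kappa > 0$ be a small constant and $B_0 := \{\ub \ge \epsilon/\kappa^2\}$. We may assume that $B_0$ is non-empty. For $u \in B_0$, compute the increment of $\hQ(v) = Q_\nu(v - \delta(v))$ over $[u, u + \kappa \ub]$ from each side of this identity, using \eqref{eqn:concave}. This gives $\hh(u)/h(u) = 1 + O(\kappa)$. Hence
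\begin{equation} \label{eqn:linear}
\hh(u) \big( Q_\nu(u + t) - Q_\nu(u + t') \big) = (1 + O(\kappa)) (t - t'), \qquad |t|, |t'| \le \epsilon.
\end{equation}
We verify \eqref{eqn:piece} for each piece $I \subset B_0$. Put $M := \max_I \hh$ and $\omega := \osc_I \alpha$.

{\it Case 1: $p = 1$ or $L \le \kappa$.} Let $t$ be a value of $\alpha$ on $I$, and put
\[
d := Q_\nu(\cdot + t) - \hQ \in \cK, \qquad g := M^{1-s} \hh^s d, \qquad S := \sup_I |g|.
\]
In this case $M^{1-s} \hh^s = (1 + O(\kappa)) \hh$. So \eqref{eqn:linear} gives
\[
g = (1 + O(\kappa)) (\delta + t), \qquad M^{1-s} \hh^s |r - d| \le 2\omega.
\]
If $2\omega \le c_* S$, then Lemma \ref{lem:one.piece} gives $[g]_I \ge c_* S$. Otherwise we use $[g]_I \ge -2S$. Either way,
\[
c_* S \le [g]_I + 6\omega/c_* \le [\delta]_I + C \kappa S + 6\omega/c_*.
\]
Fix $\kappa$ with $C\kappa \le c_*/2$. Since $|\alpha + \delta| \le 2S + \omega$, we obtain \eqref{eqn:piece} with $C_0 = 4/c_*$ and $\rho = 0$.

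{\it Case 2: $p > 1$ and $L > \kappa$.} On $B_0$ we have $|\alpha| + \tau \le Z \hh^{1-s}$. By \eqref{eqn:linear} and Proposition \ref{prop:uniform}, also $|\delta| \le \tau + 2\hh |Q_\tau - \hQ| \le CZ \hh^{1-s}$. So \eqref{eqn:piece} holds with the same $C_0$ and with $\rho = CZM^{1-s}$. The function $\hh$ is unimodal and changes by a factor of at least $e^\kappa$ on each such piece. Since $s < 1$, the numbers $\rho$ sum to at most $CZ$.

Let $f_k$ be the density of $\nu_k$. By log-concavity, $\{f > \hat{f}\}$ meets each $\hQ(I)$ in an interval, and $\{\hat{f} > f_k\}$ meets each log-affine piece of $f_k$ in an interval. So Lemma \ref{lem:telescope} applies to the union $B$ of the pieces contained in $B_0$. The rest of $B_0$ lies in at most two pieces, and on each of them $\delta$ has variation at most $6\epsilon$. Outside $\hQ(B_0)$, both $\hat{\mu}_n$ and $\nu$ have mass at most $C\epsilon$. Adding these contributions proves the proposition.
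\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:W1}]
Let $\epsilon_0 := \|F_{\mu_n} - F_\nu\|_\infty > 0$. Take $\tau = 2\epsilon_0$, $u_1 = 3\epsilon_0/\theta_0$ and $K = K_0$. If $u_0 > 1/4$, then \eqref{eqn:Marshall} and \eqref{eqn:W1.TV} are trivial. Otherwise, the atoms of $\mu_n$ have mass at most $2\epsilon_0 \le 1/2$. By Lemma \ref{lem:alpha}, \eqref{eqn:assumption} holds and $Z \le C\epsilon_0 \le CD_k(\mu_n, \nu)$. Proposition \ref{prop:TV} gives \eqref{eqn:Marshall}, and it gives \eqref{eqn:W1.TV} when we take $\nu_k = \nu$.

Changing $\epsilon n$ points changes $D_k(\mu_n, \nu)$ by at most $\epsilon$. So \eqref{eqn:W1.risk} follows from the triangle inequality, \eqref{eqn:VC} and Lemma \ref{lem:approx}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Wp}]
We may assume that $n$ is large. Take $\nu = \mu^*$. The data are almost surely distinct, and $\alpha(u) = U_{(\lceil nu \rceil)} - u$ for $u>0$, where $U_{(i)}$ are uniform order statistics. We use two standard bounds.

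First, Bernstein's inequality and a union bound over $i$ show that, with probability at least $1 - 1/n$,
\[
|\alpha(u)| \le C \log n \, \big( \sqrt{\ub/n} + 1/n \big) \quad \text{for all } u.
\]
Second, with $t_i = i/(n+1)$, the sequence $(U_{(i)} - t_i)/(1 - t_i)$ is a martingale. Doob's inequality and symmetry give $\bE [\sup_{\ub \le v} |\alpha(u)|] \le C \sqrt{v/n}$ for $v \ge 1/n$.

Choose $\tau = (\log n)^6/n$, $u_1 = (\log n)^8/n$ and $K = K_0 (\log n)^p$. By the first bound, \eqref{eqn:assumption} holds with probability at least $1 - 3/n$. By the second,
\[
\bE[Z] \le \ell u_0^s + u_1^s + \frac{C}{\sqrt{n}} \sum_{j \ge 1:\, 2^{-j} \ge u_1} 2^{-j(s - 1/2)} \le C n^{-1/2} + C n^{-s} (\log n)^C.
\]
Since $s > 1/p$, this is at most $C(n^{-1/2} + n^{-1/p})$. The theorem follows from Proposition \ref{prop:TV}, \eqref{eqn:VC}, Lemma \ref{lem:approx} and $R_n \ge n^{-1/2}$.
\end{proof}

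Theorem \ref{thm:W1} also has a consequence that does not mention sampling.

\begin{corollary}
Every distribution $\mu$ with finite first moment has a $\cW_1$-projection $\hat{\mu}$ onto $\cF_{lc}$ such that $\TV(\hat{\mu}, \mu) \le C \inf_{\nu \in \mathring{\cF}_{lc}} \TV(\nu, \mu)$.
\end{corollary}
\begin{proof}
Take empirical measures with $\cW_1(\mu_n, \mu) \to 0$ and $\|F_{\mu_n} - F_\mu\|_\infty \to 0$. Their projections have bounded first moments, so they have a weak limit point $\hat{\mu} \in \cF_{lc}$. Both $\cW_1$ and $\TV$ are weakly lower semicontinuous. So $\hat{\mu}$ is a projection of $\mu$, and \eqref{eqn:W1.TV} gives $\TV(\hat{\mu}, \nu) \le C\, \TV(\mu, \nu)$ for all $\nu \in \bigcup_k \cF_{lc}^k$. Now apply Lemma \ref{lem:approx}.
\end{proof}

\section{Examples and lower bounds} \label{sec:examples}

The following examples, all for $\cF = \cF_{lc}$, show the limits of the results of Section \ref{sec:log.concave}.

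\begin{example}[One outlier when $p > 1$] \label{eg:outlier}
Fix $n - 1 \ge 1$ distinct data points and let the last one tend to $+\infty$. We claim that the mass that $\hat{\mu}_n$ gives to any bounded interval tends to zero. Otherwise, along a sequence, $\max \hh$ is bounded below, and $\hQ$ is bounded at some point that stays away from $0$ and $1$. By \eqref{eqn:concave}, $|\hQ|$ is then at most a fixed multiple of $1 + |\log \ub|$. For $p > 1$ this gives $\int \sigma \to \infty$, contradicting $\psi(1) = 0$. Hence $\TV(\hat{\mu}_n, \mu) \to 1$ for every fixed $\mu$, and Theorem \ref{thm:W1} fails for every $p > 1$. The same argument applies to the MLE, whose mean is the sample mean \cite{DR09}.
\end{example}

\begin{example}[Exponential data and large $p$] \label{eg:large.p}
Let $p > 3$ and let $\mu^*$ be the standard exponential distribution. We claim that, for large $n$,
\begin{equation} \label{eqn:lower}
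\bE[\TV(\hat{\mu}_n, \mu^*)] \ge c \, (\log n / n)^{1/(p-1)}.
\end{equation}
So the estimator is not minimax rate optimal for $p \ge 7/2$.

Put $x := Q_{\mu^*}(u) = -\log(1 - u)$ and $t := \TV(\hat{\mu}_n, \mu^*)$, and suppose $t \le 1/100$. Then $\hQ \le x + Ct$ for $x \le 2$, and $\hQ \ge 1 - Ct$ at $x = 1$. As a function of $x$, $\hQ$ is concave, because its derivative is $(1 - u)/\hh(u)$. Therefore $\hQ \le x + Ct(1 + x)$ everywhere.

Write $Y = Y_0 + V 1_{\{u > 1 - 1/n\}}$, where $V = X_{(n)} - X_{(n-1)}$ is standard exponential and independent of $Y_0$. By \eqref{eqn:FOC}, $\int \sigma x \dd u \le 0$. Using $J(y - z) \ge 2^{1-p} y^{p-1} - 2z^{p-1}$ for $y, z \ge 0$, we obtain
\[
V^{p-1} \frac{\log n}{n} \le C (W + t^{p-1}), \qquad W := \int_0^1 |Y_0 - x|^{p-1} x \dd u.
\]
By R\'{e}nyi's representation, $X_{(i)} = \sum_{j = n-i+1}^n V_j/j$ with independent standard exponentials $V_j$. So the $L^{p-1}$ norm of the random variable $Y_0(u) - x$ is at most $C (n(1 - u))^{-1/2}$ for $u \le 1 - 1/n$, and at most $C + |\log(n(1 - u))|$ otherwise. As $p > 3$, this gives $\bE[W] \le C \log n/n$. With probability bounded below, $W \le 2\bE[W]$ and $V$ exceeds a large constant. This proves \eqref{eqn:lower}.
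\end{example}

\begin{example}[Uniform data and Hellinger loss] \label{eg:Hellinger}
Let $p = 2$ and $\mu^* = \mathrm{Unif}(0, 1)$. In the experiments of \cite{MW26}, the support of the estimator was wider than the range of the data. Lemma \ref{lem:structure}(i) confirms this, and we now show that it has a cost. Put $t := \hat{\mu}_n(\bR \setminus [0, 1])$. By \eqref{eqn:FOC},
\[
\int_0^1 6u(1 - u) \hQ' \dd u = 12 \int_0^1 \Big(u - \frac12\Big) \hQ \dd u \ge 12 \int_0^1 \Big(u - \frac12\Big) Y \dd u.
\]
Since $\sqrt{n}(Y(u) - u)$ converges to a Brownian bridge, the right side exceeds $1 + n^{-1/2}$ with probability bounded below for large $n$.

Suppose $t \le 1/4$. Then $\hQ(1 - t) - \hQ(t) \le 1$, so $\max \hh \ge 1/2$ and $\hh \ge \ub/2$. Hence $\{\ub < t\}$ contributes at most $24t$ to the left side. On $[t, 1 - t]$, write $u = t + (1 - 2t)v$, so that $u(1 - u) \le v(1 - v) + t$. Every convex $\varphi$ satisfies $\int_0^1 6v(1 - v) \varphi \le \int_0^1 \varphi$, because $1 - 6v(1 - v)$ is the second derivative of $v^2(1 - v)^2/2$. As $\hQ'$ is convex, the left side is at most $1 + 30t$.

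Thus $\bE[t] \ge c n^{-1/2}$. The squared Hellinger distance $\int (\hat{f}^{1/2} - 1_{[0,1]})^2$ is at least $t$. Its expectation is therefore of larger order than the minimax rate $n^{-4/5}$, which the MLE attains \cite{KS16}.
\end{example}

\section{Discussion} \label{sec:discussion}
For small $p$, Wasserstein projection estimates a log-concave density at the optimal rate in total variation. For $p = 1$ it also has a robustness that maximum likelihood lacks. Several questions remain.
\begin{enumerate}
\item[1.] We have not decided whether the log-concave projection is minimax rate optimal for $5/2 < p < 7/2$. The upper bound is governed by the best exponent $s$ in Lemma \ref{lem:one.piece}, and we have shown only that $s > 1/p$ is possible.
\item[2.] Lemma \ref{lem:one.piece} is proved by compactness, so the constants in Section \ref{sec:log.concave} are not explicit. Theorem \ref{thm:W1} shows that the $\cW_1$-projection tolerates a fixed positive fraction of outliers, but it does not identify the largest such fraction.
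\item[3.] Our bounds are global. Pointwise limit distributions would allow a comparison with the MLE at the level of constants.
\item[4.] The distributions with $\lambda$-concave densities form a displacement convex set exactly when $\lambda \ge -2$ (see \cite{ZM26}), whereas the MLE does not exist for $\lambda < -1$ \cite{DW16}. It would be useful to know whether the maximum principle extends to these heavy-tailed models.
\end{enumerate}

\end{document}
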